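# OPTIMAL ACCELERATION OF LINEAR VECTOR ITERATIONS WITH A GIVEN NUMBER OF FUNCTIONALS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Acceleration methods are considered that form a linear combination of the terms of a vector sequence, with weights computed from the values of $p$ linear functionals chosen in advance. The topological epsilon algorithm and the modified minimal polynomial extrapolation are of this kind. The sequences come from real iterations $x_{j+1}=Ax_j+b$ for which $\|(I-A)^{-1}\|$ and $\|x_1-x_0\|$ are bounded and the singular values of $A$ are at most $\sigma_1\ge\sigma_2\ge\cdots\to0$. It is shown that, for $p\le k$, no such method, deterministic or randomized, can guarantee an error below $(\sigma_1\cdots\sigma_k)^{1+1/p}$ after $k+\lfloor k/p\rfloor$ iterations. A new method, which uses Gaussian functionals and the value of $\sigma_k$, is shown to attain this error after at most two more iterations, with high probability, for large $k$ and in exact arithmetic. Both statements hold up to a factor $e^{o(k)}$ that is independent of $p$ and of the dimension, and is polynomial in $k$ when $\sum\sigma_j<\infty$. For geometrically decreasing $\sigma_j$, the restriction to $p$ functionals multiplies the necessary number of iterations asymptotically by $\sqrt{1+1/p}$.

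## 1. Introduction

In [12] Sidi, Ford and Smith derive several vector accelerators within one framework and analyze two whose weights come from linear functionals. The topological epsilon algorithm (TEA) of Brezinski [1] applies one functional to $2k+1$ vectors. The modified minimal polynomial extrapolation (MMPE) applies $k$ functionals to $k+2$ vectors. For fixed $k$, and under suitable conditions, both have errors of order $|\lambda_{k+1}|^n$ as the index $n$ of the first vector grows, the $\lambda_i$ being the eigenvalues of the iteration matrix. Accordingly, it is concluded in [12] that the MMPE needs about half as many vectors as the TEA. The analysis is extended to defective matrices in [11].

This comparison concerns two particular formulas. It leaves open how much of the difference is due to the formulas, and how much to the number of functionals. We answer this question for linear iterations whose matrices have singular values bounded by a sequence $\sigma_j\to0$, as happens for equations of the second kind with a compact operator. Put $\Pi_k=\sigma_1\cdots\sigma_k$. For the sequences and methods specified in § 2.1, for $p\le k$, and up to factors $e^{o(k)}$, the results are as follows:

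(1) Every method with $p$ functionals has worst-case error at least $\Pi_k^{1+1/p}$ after $k+\lfloor k/p\rfloor$ iterations.

(2) For large $k$, an explicit randomized method that is given $\sigma_k$ attains this error with high probability. It needs $2k$ iterations if $p=1$, and $k+\lceil k/p\rceil+1$ iterations if $p\ge2$. Neither normality nor any separation of the eigenvalues is assumed.

(3) In particular, the best error obtainable from the data of the TEA on $x_0,\dots,x_{2k}$ is $\Pi_k^2$. The TEA approximation formed from these vectors cannot do better than $\Pi_k$ in the worst case.

The closest earlier upper bound is that of Moret [5]. It gives essentially $\Pi_k$ for $k$ steps of GMRES, and hence for the reduced rank extrapolation (RRE); see [9]. Sketched GMRES [6] keeps this rate, but uses a number of functionals proportional to $k$. The count $k+k/p$ is familiar from Krylov methods with $p$ shadow vectors [15], [16], in particular as a bound for finite termination; (1) and (2) determine the accuracy that goes with it. The lower bounds of Dereziński, Epperly and Meyer [3] and of Chen et al. [2] concern algorithms that see whole vectors. These include GMRES, so such bounds cannot detect the cost of using few functionals. We know of no earlier determination of this cost.

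In § 2 we define the class of methods and derive the new one. The lower bound is proved in § 3, and the convergence analysis of the new method is given in § 4. In § 5 the two are combined and applied to examples. Three probabilistic lemmas are proved in the appendix.

## 2. Development of the accelerators

### 2.1. The sequences and the methods

Norms of vectors are Euclidean, $\mathrm{sv}_j(A)$ is the $j$th largest singular value of $A$, and $e_j$ is the $j$th unit vector. Fix a number $\kappa\ge2$ and a sequence $\sigma_1\ge\sigma_2\ge\cdots>0$ tending to zero. A sequence $x_{j+1}=Ax_j+b$ in $\mathbb R^N$, with $N$ arbitrary, is called *admissible* if

$$\mathrm{sv}_j(A)\le\sigma_j\quad(1\le j\le N),\qquad \|(I-A)^{-1}\|\le\kappa,\qquad \|x_1-x_0\|\le1. \tag{2.1}$$

Its limit or anti-limit is $s=(I-A)^{-1}b$. With $u_j=x_{j+1}-x_j$ we have

$$u_j=A^ju_0,\qquad s-x_0=(I-A)^{-1}u_0. \tag{2.2}$$

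A *$(p,L)$-method* consists of three steps.

(a) A $p\times N$ matrix $Q$, with rows $q_1^T,\dots,q_p^T$, is chosen. It may depend on $x_0$, $x_1$ and a random seed.

(b) Weights $\gamma_0,\dots,\gamma_L$ are computed from the same information and from $Qx_0,\dots,Qx_L$.

(c) The approximation $\hat s=\sum_{j=0}^L\gamma_jx_j$ is returned.

The rules in (a) and (b) are arbitrary Borel functions, and may depend on $\kappa$ and the $\sigma_j$. In the notation of [12], $s_{0,k}$ is given by a $(1,2k)$-method for the TEA and by a $(k,k+1)$-method for the MMPE.

### 2.2. Derivation of a new method

We first approximate the scalar $q_1^T(s-x_0)$, and then differentiate with respect to $q_1$. Differentiation of an extrapolation method with respect to a parameter has been used, for another purpose, by Sidi [10].

Let $R>1$ and $m=L-1$. For a scalar or vector power series $F=\sum F_jt^j$, write

$$[F]=\sum_{j=0}^mF_jt^j,\qquad \|F\|_R^2=\sum_{j=0}^mR^{2j}\|F_j\|^2 .$$

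Let $Q$ be *Gaussian*, by which we always mean that its entries are independent standard normal variables. Put $y_j=Qu_j$ and $f(t)=\sum y_jt^j$. Among the real scalar polynomials of degree at most $m$, let $D$ solve

$$\text{minimize}\quad\|D\|_R^2+\|Df\|_R^2\qquad\text{subject to}\quad D(1)=1. \tag{2.3}$$

With $M=[Df]$, the quotient $M/D$ is a regularized Padé-type approximant to $f$. (For a different use of regularization in extrapolation, see [8].) Let $y_{j,r}$ be the $r$th component of $y_j$, and define

$$T=e_1^TM(1),\qquad \beta_j=\frac{\partial T}{\partial y_{j,1}},\qquad \hat s=x_0+\sum_{j=0}^m\beta_ju_j. \tag{2.4}$$

This is a $(p,L)$-method, which we shall call the *differentiated Padé extrapolation* (DPE).

In matrix form, let $\Lambda=\operatorname{diag}(1,R^2,\dots,R^{2m})$ and $\mathbf 1=(1,\dots,1)^T$. Let $C_r$ be the lower triangular Toeplitz matrix with first column $(y_{0,r},\dots,y_{m,r})^T$. Then

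$$T=\frac{\mathbf 1^TC_1\Gamma^{-1}\mathbf 1}{\mathbf 1^T\Gamma^{-1}\mathbf 1},\qquad \Gamma=\Lambda+\sum_{r=1}^pC_r^T\Lambda C_r. \tag{2.5}$$

Since $\Gamma$ is positive definite, the method never breaks down. Replacing $\Gamma^{-1}$ by the adjugate shows that $T$ is a quotient of polynomials of degree at most $2L$ in the data, with positive denominator.

### 2.3. Conventions

Throughout, $1\le p\le k$ and $0<\delta\le\frac12$. We put

$$S_k=\sigma_1+\cdots+\sigma_k,\qquad \Theta=k\exp(S_k)/\delta,\qquad J=\#\{j:\sigma_j>1/(2\kappa)\}.$$

For fixed $\delta$ we have $\Theta=e^{o(k)}$, and $\Theta=O(k)$ if $\sum\sigma_j<\infty$.

The letter $C$ denotes constants that depend only on $\kappa$ and the sequence $(\sigma_j)$. We write $a\lesssim b$ for $a\le\Theta^Cb$, and call an event *likely* if its probability is at least $1-C\delta$. Only a bounded number of likely events will be intersected. Since $\Theta\ge2$, replacing $\delta$ by $\delta/C$ at the end of a proof gives probability $1-\delta$ and changes only the exponent of $\Theta$.

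For a matrix $K$ put $\operatorname{vol}K=\det(K^TK)^{1/2}$, with the value 1 if $K$ has no columns. The orthogonal projector onto a subspace $\mathcal U$ is $P_{\mathcal U}$. We use the identity

$$\operatorname{vol}[Z,K]=\operatorname{vol}K\cdot\operatorname{vol}(P_{\mathcal U}Z),\qquad \mathcal U=(\operatorname{ran}K)^\perp. \tag{2.6}$$

We also recall that a linear map multiplies the volume of $l$ vectors by a factor lying between the products of its $l$ smallest and its $l$ largest singular values.

## 3. A lower bound for all methods

We construct a random iteration matrix, a part of which is not seen by the method, and we compute the effect of that part on $s$. Conditioning a random matrix on revealed products is a standard device for matrix-vector lower bounds; see [13], [3]. Here the effect is the product of two factors: $\Pi_k$, from the Krylov space of $b$, and $\Pi_k^{1/p}$, from the block Krylov space of the functionals.

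**THEOREM 3.1.** *Let $1\le p\le k$, $L\le k+\lfloor k/p\rfloor$, and $N\ge k+1$. For every $(p,L)$-method there is an admissible sequence in $\mathbb R^N$ for which, with probability at least $1-\delta$,*

$$\|\hat s-s\|\ge\Theta^{-C}\,\Pi_k^{1+1/p}. \tag{3.1}$$

*Proof.* Put $n=k+1$ and $d=\lfloor k/p\rfloor$. It suffices to treat $N=n$, since $A$ and $b$ can be bordered with zeros. Replacing $\sigma_j$ by $\min(\sigma_j,\frac12)$ changes $\Pi_k$ by a bounded factor, so we may assume $\sigma_1\le\frac12$.

Take $x_0=0$ and $x_1=b=e_1$, and fix the seed, so that $Q$ is fixed. Let $X$ be an $n\times p$ matrix with orthonormal columns whose span contains $q_1,\dots,q_p$. The weights, and hence $X^T\hat s$, are functions of

$$X^TA^jb,\qquad 0\le j\le k+d-1. \tag{3.2}$$

We shall show that these data do not determine $X^Ts$ accurately.

*Step 1. The matrix.* Let $U,V$ be Haar distributed orthogonal matrices and $G$ a Gaussian matrix, all of order $n$ and independent. With $\tau=\delta/(2n^2)$, set

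$$H=\Bigl(1+\frac1{2n}\Bigr)^{-1}U\operatorname{diag}(\sigma_1,\dots,\sigma_n),\qquad W=V+\tau G,\qquad A=HW.$$

The event $\mathcal G=\{\tau\|G\|\le1/(2n)\}$ is likely, by Markov's inequality. On $\mathcal G$ we have

$$(1-1/n)\sigma_j\le\mathrm{sv}_j(A)\le\sigma_j, \tag{3.3}$$

so that the sequence is admissible. Also on $\mathcal G$, the matrix $W^T$ changes volumes by factors in $[\frac12,2]$.

The law of $A$ is invariant under left and right multiplication by orthogonal matrices, and $A$ is almost surely nonsingular. Therefore Lemma A.2 applies to both $A$ and $B=A^T$, conditionally on their singular values.

*Step 2. The unseen part.* Put

$$Y=[b,Ab,\dots,A^{k-1}b],\qquad K_j=[X,BX,\dots,B^{j-1}X].$$

Reveal $U$ and $V$, then the columns of $GY$ in order, and then the columns of $G^TH^TK_{d-1}$ in order. Each vector to which $G$ or $G^T$ is applied is determined by what has already been revealed. Let $\mathcal F$ denote all this information. It determines $A^jb$ for $j\le k$ and $B^iX$ for $i\le d-1$. Hence it determines (3.2) and $X^T\hat s$.

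By Lemma A.2, $\operatorname{ran}Y$ is almost surely a hyperplane. Choose, as functions of $\mathcal F$, a unit normal $r$ to it and an orthonormal basis $v_1,v_2,\dots$ of $\mathcal U=(\operatorname{ran}H^TK_{d-1})^\perp$.

When linear functionals of a Gaussian vector are revealed successively, each depending only on the earlier values, the component in their common kernel is conditionally Gaussian in that kernel. This follows by induction from the independence of orthogonal components. Here the kernel has the orthonormal basis $v_ir^T$. Thus, given $\mathcal F$,

$$A=A_0+\tau\sum_i\zeta_iHv_ir^T,$$

where $A_0$ is fixed and the $\zeta_i$ are independent standard normal variables. The vector $\phi=X^Ts=X^T(I-A)^{-1}b$ satisfies

$$\frac{\partial\phi}{\partial\zeta_i}=\tau\alpha Z^Tv_i,\qquad \alpha=r^T(I-A)^{-1}b,\qquad Z=H^T(I-B)^{-1}X. \tag{3.4}$$

*Step 3. The size of the derivative.* We work on $\mathcal G$. Since $\mathrm{sv}_j(I-A)\le1+\sigma_j$, the matrices $(I-A)^{-1}$ and $(I-B)^{-1}$ multiply volumes by at least $\exp(-2S_k)$. Furthermore,

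$$[(I-B)^{-1}X,K_{d-1}]=(I-B)^{-1}[X,(I-B)K_{d-1}]=(I-B)^{-1}K_dE, \tag{3.5}$$

where $E$ is triangular with diagonal entries $\pm1$. The same identity holds for $A$ and $b$, with $Y$ and $[b,AY]$ in place of $K_{d-1}$ and $K_d$. Consequently,

$$|\alpha|=\frac{\operatorname{vol}[(I-A)^{-1}b,Y]}{\operatorname{vol}Y}\ge \exp(-2S_k)\,\frac{\operatorname{vol}[b,AY]}{\operatorname{vol}AY}\cdot\frac{\operatorname{vol}AY}{\operatorname{vol}Y}.$$

By (3.3) and the case $p=1$ of Lemma A.2, it is likely that $|\alpha|\gtrsim\Pi_k$.

Next, (2.6), (3.5) and $B=W^TH^T$ give

$$\begin{aligned}\operatorname{vol}(P_{\mathcal U}Z)&=\frac{\operatorname{vol}(H^T(I-B)^{-1}K_d)}{\operatorname{vol}(H^TK_{d-1})}\ge\frac14\,\frac{\operatorname{vol}((I-B)^{-1}BK_d)}{\operatorname{vol}BK_{d-1}}\\&\ge\frac{\exp(-2S_k)}4\cdot\frac{\operatorname{vol}BK_d}{\operatorname{vol}K_d}\cdot\frac{\operatorname{vol}K_d}{\operatorname{vol}BK_{d-1}}.\end{aligned}$$

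By Lemma A.2 again, it is likely that

$$\|P_{\mathcal U}Z\|\ge\operatorname{vol}(P_{\mathcal U}Z)^{1/p}\gtrsim\Pi_{pd}^{1/p}\ge\Pi_k^{1/p}.$$

Some component of some $Z^Tv_i$ has modulus at least $\|P_{\mathcal U}Z\|/n$. By (3.4), there is therefore a nonrandom $\mu\gtrsim\Pi_k^{1+1/p}$, independent of the seed, for which it is likely that

$$\max_{i,j}|\partial\phi_j/\partial\zeta_i|\ge\mu. \tag{3.6}$$

*Step 4. Conclusion.* Fix $i,j$, and condition on $\mathcal F$ and on all the $\zeta$'s except $\zeta_i$. We do not condition on $\mathcal G$. By the Sherman–Morrison formula, $\phi_j$ is a fractional linear function of $\zeta_i$, so it is constant or injective. The set of $\zeta_i$ on which

$$|\phi_j-(X^T\hat s)_j|\le\varepsilon\quad\text{and}\quad|\partial\phi_j/\partial\zeta_i|\ge\mu$$

thus has Lebesgue measure at most $2\varepsilon/\mu$, and probability at most $\varepsilon/\mu$.

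Take $\varepsilon=\delta\mu/n^2$, sum over the at most $n^2$ pairs $(i,j)$, and use (3.6). It is then likely that $\mathcal G$ occurs and $\|\hat s-s\|>\varepsilon$. This holds for every seed. By Fubini's theorem, some admissible realization of $A$ has $\|\hat s-s\|>\varepsilon$ with probability at least $1-C\delta$ over the seed. □

*Note.* The matrix $A$ almost surely has distinct nonzero eigenvalues, so the sequence can be taken to be of the exponential form considered in [12]. The proof is unchanged if the weights may also use the vectors $x_0,\dots,x_{k+1}$ in full, since $\mathcal F$ determines them.

The theorem also covers any Krylov method that makes $L-1$ products with $A$, starting from $u_0$, and obtains its coefficients only from inner products with $p$ shadow vectors chosen as in (a). Examples are CGS [14] and IDR($p$) [15] with prescribed relaxation parameters.

## 4. Convergence analysis of DPE

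In this section the sequence is admissible, $k>J$, and

$$R=\frac1{\sigma_k},\qquad L=\begin{cases}2k,&p=1,\\ k+\lceil k/p\rceil+1,&p\ge2.\end{cases} \tag{4.1}$$

Thus $R\ge4$ and $m=L-1\le2k$. We put

$$\bar\sigma_j=\max(\sigma_j,\sigma_k),\qquad \Omega=\prod_{j\ge1}R\bar\sigma_j=R^k\Pi_k.$$

We begin by reducing the dimension. Let $\mathcal V$ be spanned by $x_0-s,\dots,x_L-s$ and the first $\min(J,N)$ left singular vectors of $A$. Then $\|A-P_{\mathcal V}A\|\le1/(2\kappa)$. Hence the restriction $A'$ of $P_{\mathcal V}A$ to $\mathcal V$ satisfies $\|(I-A')^{-1}\|\le2\kappa$ and $\mathrm{sv}_j(A')\le\sigma_j$.

Since $A'(x_j-s)=x_{j+1}-s$ for $j<L$, the relations (2.2) hold with $A'$ for $j\le m$. The restriction of $Q$ to $\mathcal V$ is Gaussian, and neither the data nor the error of the DPE is changed. We may therefore assume that

$$N\le L+J+1,\qquad \|(I-A)^{-1}\|\le2\kappa. \tag{4.2}$$

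In particular, it is likely that $\|Q\|\lesssim1$.

Let $B$ be $A$ or $A^T$. For an $N\times p$ matrix $X$ and an $\mathbb R^p$-valued polynomial $g=\sum g_jt^j$, define

$$\sum_{j\ge0}w_jt^j=(I-tB)^{-1}Xg(t),\qquad \mathcal N_l(X,g)^2=\sum_{j=0}^lR^{2j}\bigl(\|g_j\|^2+\|w_j\|^2\bigr). \tag{4.3}$$

Thus $w_j=Bw_{j-1}+Xg_j$, with $w_{-1}=0$. Our first lemma is a weighted block version of the determinant argument of Moret [5].

**LEMMA 4.1.** *For every $p\ge1$, every $N\times p$ matrix $X$, and $1\le l\le2k$, there is a polynomial $g$ of degree at most $l$ with*

$$\|g(1)\|=1,\qquad \mathcal N_l(X,g)\lesssim(1+\|X\|)\,\Omega^{1/p}.$$

*Proof.* For $i=l-1$ and $i=l$, give the space $\mathcal P_i$ of $\mathbb R^p$-valued polynomials of degree at most $i$ the Euclidean norm

$$|g|_i^2=l^{-1}\mathcal N_i(X,g)^2+R^{2i}\|w_i\|^2.$$

Let $\iota:\mathcal P_{l-1}\to\mathcal P_l$ be the inclusion, and let $\Delta g=(1-t)g$. The map $\iota-\Delta$ is multiplication by $t$, which is $R$ times an isometry. For $g\in\mathcal P_{l-1}$,

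$$|\iota g|_l^2=l^{-1}\mathcal N_{l-1}(X,g)^2+(1+1/l)R^{2l}\|Bw_{l-1}\|^2.$$

On a subspace of $\mathcal P_{l-1}$ of codimension at most $j-1$ we have $\|Bw_{l-1}\|\le\sigma_j\|w_{l-1}\|$, and hence

$$|\iota g|_l\le(1+1/l)^{1/2}R\bar\sigma_j\,|g|_{l-1}. \tag{4.4}$$

By the minimax principle,

$$\prod_{j=1}^{pl}\mathrm{sv}_j(\iota)\le\exp(p/2)\,\Omega. \tag{4.5}$$

For $j>J$ we have $\bar\sigma_j\le\frac14$. For these $j$, (4.4) also shows that the $j$th smallest singular value of $\Delta$ is at least $R(1-\sqrt2\,\bar\sigma_j)\ge R\exp(-3\bar\sigma_j)$.

To bound the remaining singular values, let $\hat g=\Delta g$, and let $\hat w_j=w_j-w_{j-1}$ be the vectors associated with $\hat g$ by (4.3). Since $g_l=0$ and $\hat w_l=(B-I)w_{l-1}$, we have, for $j<l$,

$$g_j=-\sum_{i=j+1}^l\hat g_i,\qquad w_j=(B-I)^{-1}\hat w_l-\sum_{i=j+1}^{l-1}\hat w_i.$$

Both $\|\hat g_i\|$ and $\|\hat w_i\|$ are at most $\sqrt l\,R^{-i}|\hat g|_l$. Hence both $\|g_j\|$ and $\|w_j\|$ are at most $4\kappa\sqrt l\,R^{-j-1}|\hat g|_l$, and so $|g|_{l-1}\le7\kappa\sqrt l\,R^{-1}|\hat g|_l$. Thus every singular value of $\Delta$ is at least $R/(7\kappa\sqrt l)$. As $\sum_{j\le pl}\bar\sigma_j\le2pS_k$, we obtain

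$$\prod_{j=1}^{pl}\mathrm{sv}_j(\Delta)\ge R^{pl}(7\kappa\sqrt l)^{-J}\exp(-6pS_k). \tag{4.6}$$

The range of $\Delta$ consists of the polynomials that vanish at 1. Therefore

$$\min\{|g|_l^2:g\in\mathcal P_l,\ g(1)=c\}=c^T\Phi c,$$

where $\Phi$ is the Gram matrix of the components of the constant polynomials $e_1,\dots,e_p$ orthogonal to $\operatorname{ran}\Delta$.

Let $\mathcal E$ be the monomial basis of $\mathcal P_{l-1}$. The two bases $\Delta\mathcal E\cup\{e_r\}$ and $\iota\mathcal E\cup\{t^le_r\}$ of $\mathcal P_l$ are related by a matrix of determinant $\pm1$, so they have the same volume. Applying (2.6) to the first and Hadamard's inequality to the second, and cancelling the volume of $\mathcal E$, we find

$$(\det\Phi)^{1/2}\prod_j\mathrm{sv}_j(\Delta)\le\prod_j\mathrm{sv}_j(\iota)\prod_{r=1}^p|t^le_r|_l.$$

Here $|t^le_r|_l\le\sqrt2R^l(1+\|X\|)$. By (4.5) and (4.6),

$$(\det\Phi)^{1/(2p)}\lesssim(1+\|X\|)\Omega^{1/p}.$$

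Take for $c$ a unit eigenvector belonging to the smallest eigenvalue of $\Phi$, and use $\mathcal N_l(X,g)\le\sqrt l\,|g|_l$. □

Lemma 4.1 gives no control over the direction of $g(1)$. For Gaussian functionals the direction can be prescribed, at the cost of one iteration.

**LEMMA 4.2.** *Let $B=A^T$ and $X=Q^T$. It is likely that there is a polynomial $g$ of degree at most $m$ with*

$$g(1)=e_1,\qquad \mathcal N_m(X,g)\lesssim R^{L-k}\,\Pi_k^{1/p}.$$

*Proof.* For $p=1$ this follows from Lemma 4.1. Let $p\ge2$, and define

$$a(X)=\min\{\mathcal N_{m-1}(X,g):\deg g\le m-1,\ e_2^Tg(1)=1\}.$$

Let $O$ be a Haar orthogonal matrix of order $p$, independent of $X$. Given $X$, take the polynomial $g$ of Lemma 4.1 with $l=m-1$. Then $\mathcal N_{m-1}(XO,O^Tg)=\mathcal N_{m-1}(X,g)$, and $O^Tg(1)$ is uniform on the unit sphere. By Lemma A.1 it is likely that $|e_2^TO^Tg(1)|\gtrsim1$. Since $XO$ has the same law as $X$, it is likely that

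$$a(X)\lesssim\Omega^{1/p}. \tag{4.7}$$

Now perturb the second functional by means of the first. Put

$$z=(I-B)^{-1}q_1,\qquad \tau=\frac{\delta}{2\kappa\sqrt N},\qquad X'=X+\tau ze_2^T.$$

Given the other columns, this translates the Gaussian vector $q_2$ by $\tau z$. The total variation distance between the laws of $X$ and $X'$ is therefore at most $\tau\,\mathbb E\|z\|\le\delta$. Hence it is also likely that $a(X')\lesssim\Omega^{1/p}$.

Let $\tilde g$ attain $a(X')$, put $\psi=e_2^T\tilde g$, and define

$$g=t\psi e_1-\tau^{-1}(1-t)\tilde g.$$

Then $\deg g\le m$ and $g(1)=e_1$. With $F=(I-tB)^{-1}$ we have $(1-t)Fz=z-tFq_1$, as multiplication by $I-tB$ shows. Since $X'\tilde g=X\tilde g+\tau\psi z$, it follows that

$$FXg=\psi z-\tau^{-1}(1-t)FX'\tilde g.$$

Because $\tilde g_m=0$, we have $\mathcal N_m(X',\tilde g)\le(1+R\sigma_1)a(X')$. The last two displays therefore give

$$\mathcal N_m(X,g)\le\bigl(R+\|z\|+\tau^{-1}(1+R\sigma_1+R)\bigr)a(X').$$

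It is likely that the right side is $\lesssim R\,\Omega^{1/p}$. Finally, $R\,\Omega^{1/p}=R^{1+k/p}\Pi_k^{1/p}\le R^{L-k}\Pi_k^{1/p}$. □

We can now show that the bound of Theorem 3.1 is attained.

**THEOREM 4.3.** *Let $1\le p\le k$ and $k>J$, and let $R$ and $L$ be given by (4.1). For every admissible sequence, the DPE satisfies, with probability at least $1-\delta$,*

$$\|\hat s-s\|\le\Theta^C\,\Pi_k^{1+1/p}. \tag{4.8}$$

*Proof.* We first estimate the scalar error

$$h=T-q_1^T(s-x_0).$$

Apply Lemma 4.1 with $B=A$, with the single column $u_0$, and with $l=m$. After a possible change of sign, this gives a competitor in (2.3). Since $f=Q(I-tA)^{-1}u_0$, it is likely that the minimizer satisfies

$$\|D\|_R+\|M\|_R\lesssim\Omega. \tag{4.9}$$

Next let $B=A^T$ and $X=Q^T$. Let $g$ be as in Lemma 4.2, with associated vectors $w_j$, and write $\mathcal N=\mathcal N_m(X,g)$. The polynomial $\omega=[g^Tf]$ has coefficients $w_j^Tu_0$, so $\|\omega\|_R\le\mathcal N$. In the identity of rational functions

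$$(I-tB)^{-1}Xg(t)=\sum_{j=0}^mw_jt^j+t^L(I-tB)^{-1}Bw_m$$

set $t=1$, and take the inner product with $u_0$. Using (2.2) and $R\sigma_1\le\Omega$, we get

$$|q_1^T(s-x_0)-\omega(1)|\le2\kappa\sigma_1R^{-m}\mathcal N\le2\kappa R^{-L}\Omega\,\mathcal N. \tag{4.10}$$

We compare $\omega(1)$ with $T$ by cross-multiplication, as is customary in Padé approximation; see [7]. Modulo $t^L$ we have $\omega\equiv g^Tf$ and $M\equiv Df$. Hence the polynomial $D\omega-g^TM$ has no terms of degree below $L$. Its value at 1 is $\omega(1)-T$. By the Cauchy–Schwarz inequality,

$$|\omega(1)-T|\le\sum_{i+j\ge L}\bigl(|D_i||\omega_j|+\|M_i\|\|g_j\|\bigr)\le LR^{-L}\bigl(\|D\|_R+\|M\|_R\bigr)\mathcal N. \tag{4.11}$$

By (4.9)–(4.11) and Lemma 4.2, it is likely that

$$|h|\lesssim R^{-L}\cdot R^k\Pi_k\cdot R^{L-k}\Pi_k^{1/p}=\Pi_k^{1+1/p}. \tag{4.12}$$

Finally, fix $q_2,\dots,q_p$. By (2.5), $h$ is a quotient of polynomials of degree at most $2L$ in $q_1$, with positive denominator. Since $y_{j,1}=q_1^Tu_j$, the chain rule gives

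$$\nabla_{q_1}h=\sum_{j=0}^m\beta_ju_j-(s-x_0)=\hat s-s.$$

By Lemma A.3 and (4.2), it is likely that $\|\hat s-s\|\lesssim|h|$. Together with (4.12), this proves (4.8). □

*Note.* The Shanks transform of scalars $\xi_0,\dots,\xi_{2k}$ is the stationary value of $\sum_{i,j=0}^k\gamma_i\gamma_j\xi_{i+j}$ subject to $\sum\gamma_i=1$. Its partial derivatives are therefore the coefficients of $(\sum\gamma_i\lambda^i)^2$, the square of the TEA polynomial. For $p=1$ the DPE can thus be viewed as a regularized relative of Sonneveld's CGS [14].

## 5. The optimal error, with examples

Let $E_p(L)$ be the infimum of the numbers $\varepsilon$ for which some $(p,L)$-method has $\|\hat s-s\|\le\varepsilon$, with probability at least $\frac23$, on every admissible sequence.

**THEOREM 5.1.** *Let $L\ge2J+3$ and $1\le p\le L-2$. Put*

$$k_1=\Bigl\lceil\frac{pL}{p+1}\Bigr\rceil,\qquad k_2=\Bigl\lfloor\frac{p(L-1)}{p+1}\Bigr\rfloor,$$

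*so that $k_1-k_2\le2$. Then*

$$(L\exp S_L)^{-C}\,\Pi_{k_1}^{1+1/p}\le E_p(L)\le(L\exp S_L)^{C}\,\Pi_{k_2}^{1+1/p}. \tag{5.1}$$

*Proof.* We have $k_1+\lfloor k_1/p\rfloor\ge L\ge k_2+\lceil k_2/p\rceil+1$, and $k_1\ge k_2\ge\max(p,J+1)$. Apply Theorems 3.1 and 4.3 with $\delta=\frac13$, noting that a method may ignore its last vectors. □

For comparison, let $E_\infty(L)$ be the corresponding quantity when the weights may depend on the sequence in any way. Take $N>L$, $x_0=0$, $b=e_1$, $Ae_N=0$, and $Ae_j=\min(\sigma_j,\frac12)e_{j+1}$ for $j<N$. The $(L+1)$st components of $x_0,\dots,x_L$ vanish, while that of $s$ is at least $\Pi_L/C$. Hence

$$\Pi_L/C\le E_\infty(L)\le E_{L-2}(L). \tag{5.2}$$

*Example 1.* Let $\sigma_j=\theta^j$ with $0<\theta<1$. By (5.1) and (5.2), uniformly in $p\le L-2$,

$$\log E_p(L)=\frac p{p+1}\cdot\frac{L^2}2\log\theta+O(L),\qquad \log E_\infty(L)=\frac{L^2}2\log\theta+O(L).$$

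*Example 2.* Let $\sigma_j=j^{-\alpha}$ with $\alpha\ge1$. By Stirling's formula, uniformly in $p\le L-2$,

$$E_p(L)=(L!)^{-\alpha}\Bigl(1+\frac1p\Bigr)^{\alpha L}L^{O(1)},\qquad E_\infty(L)=(L!)^{-\alpha}L^{O(1)}.$$

For $0<\alpha<1$ the same formulas hold with $\exp O(L^{1-\alpha})$ in place of $L^{O(1)}$.

These results have the following consequences.

(1) The TEA approximation $s_{0,k}$ of [12] is a combination of $x_0,\dots,x_k$. By the example behind (5.2), its worst-case error is at least $\Pi_k/C$. With one Gaussian functional and the same $2k+1$ vectors, the DPE attains $\Pi_k^2e^{o(k)}$. This doubles the guaranteed number of correct digits, and no further gain is possible to leading order.

(2) In Example 1, $p$ functionals yield asymptotically the fraction $p/(p+1)$ of the digits attainable with unrestricted weights. For a given high accuracy they need $\sqrt{1+1/p}$ times as many iterations. Thus the factor 2 found in [12] for fixed $k$ is replaced by $\sqrt2$ when $k$ may grow and the single functional is used optimally. In Example 2 the corresponding factor tends to 1.

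(3) In Example 2 with $\alpha\ge1$, $E_p(L)$ is within a polynomial factor of $E_\infty(L)$ if and only if $L/p=O(\log L)$. At this level of accuracy, the number of functionals used by the MMPE can be reduced by a logarithmic factor, and by no more.

The lower bound is a worst-case statement over general matrices, and is not asserted for subclasses such as the symmetric ones. The upper bound assumes exact arithmetic and a given value of $\sigma_k$. The behavior of the DPE under rounding errors has not been analyzed here.

## Appendix

**LEMMA A.1.** *Let $X$ be a fixed $n\times l$ matrix with orthonormal columns, and let $\mathcal U$ be a uniformly distributed subspace of $\mathbb R^n$ of a given dimension at least $l$. With probability at least $1-2\delta$, the smallest singular value of $P_{\mathcal U}X$ is at least $\delta^2n^{-5/2}$.*

*Proof.* We may realize $\mathcal U$ so that it contains the range of an $n\times l$ Gaussian matrix $G$. Then $\|P_{\mathcal U}Xc\|\ge\|G^TXc\|/\|G\|$ for all $c$, and $\|G\|\le n/\delta$ with probability at least $1-\delta$.

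The matrix $G^TX$ is square and Gaussian. The distance of each of its columns from the span of the others is the modulus of a standard normal variable. With probability at least $1-\delta$, all these distances are at least $\delta/l$. Their reciprocals are the norms of the rows of the inverse, so that $\|(G^TX)^{-1}\|\le l^{3/2}/\delta$. □

The first part of the next proof is the conditioning argument behind the hidden Haar theorem of [3].

**LEMMA A.2.** *Let $n=k+1$ and $d=\lfloor k/p\rfloor$. Let $B=O_1\Sigma O_2$, where $\Sigma=\operatorname{diag}(\rho_1,\dots,\rho_n)$ is fixed, $\rho_1\ge\cdots\ge\rho_n>0$, and $O_1,O_2$ are independent Haar orthogonal matrices. Let $X$ be a fixed $n\times p$ matrix with orthonormal columns, and put $K_j=[X,BX,\dots,B^{j-1}X]$. Then $K_j$ almost surely has full column rank when $pj\le n$. Moreover, for any given $j\ge0$ with $p(j+1)\le n$, it is likely that*

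$$\Bigl(\frac{\operatorname{vol}K_{j+1}}{\operatorname{vol}BK_j}\Bigr)^{1/p}\gtrsim1,\qquad \Bigl(\frac{\operatorname{vol}BK_d}{\operatorname{vol}K_d}\Bigr)^{1/p}\gtrsim(\rho_1\cdots\rho_{pd})^{1/p}. \tag{A.1}$$

*Proof.* Suppose that $K_j$ almost surely has full column rank, as it does for $j=1$. Let $v_1,v_2,\dots$ be the Gram–Schmidt orthonormalization of its columns. Each column is either a column of $X$ or $B$ times an earlier column. Thus, given $O_1$, the vector $v_i$ is determined by $O_2v_1,\dots,O_2v_{i-1}$. Conditionally on these images, $O_2v_i$ is uniform on the unit sphere of their orthogonal complement, by invariance of Haar measure. Hence $\operatorname{ran}O_2K_j$ is uniformly distributed.

The same argument, with $O_2$ given and with the columns of $\Sigma O_2K_j$, shows that $\operatorname{ran}BK_j$ is uniformly distributed. If $p(j+1)\le n$, it follows that $K_{j+1}=[X,BK_j]$ almost surely has full column rank. This completes the induction. The first estimate in (A.1) now follows from (2.6) and Lemma A.1, with $\mathcal U=(\operatorname{ran}BK_j)^\perp$.

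For the second estimate, let $[F,F']$ be an orthogonal matrix with $\operatorname{ran}F=\operatorname{ran}O_2K_d$. Then $F'$ has $l=n-pd$ columns, where $1\le l\le p$, and its range is uniformly distributed. Let $F_1$ consist of the first $pd$ rows of $F$, and let $F_2'$ consist of the last $l$ rows of $F'$. By the Cauchy–Binet formula and Jacobi's theorem on complementary minors,

$$\frac{\operatorname{vol}BK_d}{\operatorname{vol}K_d}=\operatorname{vol}\Sigma F\ge\rho_1\cdots\rho_{pd}\,|\det F_1|=\rho_1\cdots\rho_{pd}\,|\det F_2'|.$$

By Lemma A.1, applied to the last $l$ unit vectors, it is likely that $|\det F_2'|\ge(\delta^2n^{-5/2})^p$. □

Inequalities of the following kind are known for polynomials of Gaussian variables; see Kane [4]. A crude form is sufficient here.

**LEMMA A.3.** *Let $h$ be a quotient of real polynomials of degree at most $\nu\ge1$ on $\mathbb R^N$, whose denominator has no real zeros, and let $q$ be a Gaussian vector. With probability at least $1-\delta$,*

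$$\|\nabla h(q)\|\le4\nu^2N^{3/2}\delta^{-1}|h(q)|.$$

*Proof.* Fix all coordinates of $q$ except the $i$th. If $h$ vanishes identically on the resulting line, so does $\partial_ih$. Otherwise $h$ has at most $2\nu$ complex zeros and poles as a function of this coordinate. The probability that the coordinate lies within $\varepsilon$ of one of them is at most $2\nu\varepsilon$. When it does not, logarithmic differentiation gives $|\partial_ih|\le(2\nu/\varepsilon)|h|$. Take $\varepsilon=\delta/(2\nu N)$ and add the exceptional probabilities over $i$. □
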